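# A Structured Radius Theorem for Monotone and Hypomonotone Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real Hilbert space split into orthogonal blocks, and a set-valued mapping $F$ with locally closed graph that is hypomonotone and metrically regular at a point with modulus $\operatorname{reg}>0$, we bound the infimum of the norms of the block-diagonal linear perturbations that destroy metric regularity. The bound is given by Chebyshev polynomials. It involves only the moduli of regularity and of monotonicity and the number $N\ge 2$ of blocks, each infinite-dimensional block being counted twice. For monotone $F$ it places this structured radius between $1/\operatorname{reg}$ and $\cot(\pi/4N)/\operatorname{reg}$. The bound is attained for all values of the moduli in infinite dimensions, and in finite dimensions over a range that includes the monotone case. The proof reduces the blocks to scalars by complex orthogonal transformations. Applications are made to finite-dimensional games and to sparse perturbations.

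**Key Words.** monotone mappings, hypomonotone mappings, metric regularity, radius theorem, structured perturbations, structured singular value, Nash equilibrium.

**AMS Subject Classification.** 47H05, 49J53, 90C31, 15A60.

## 1 Introduction

In this paper $X$ is a real Hilbert space with a fixed orthogonal decomposition
$$X=X_1\oplus\cdots\oplus X_n$$
into nonzero closed subspaces, called *blocks*. If $m$ of the blocks are infinite-dimensional, we put
$$N=n+m.$$
We write $\mathcal D$ for the space of *block-diagonal* operators, those bounded linear operators on $X$ that map each block into itself.

Let $F:X\rightrightarrows X$ and $(\bar x,\bar y)\in\operatorname{gph}F$. The mapping $F$ is *metrically regular* at $\bar x$ for $\bar y$ if there is a constant $l>0$ such that
$$d(x,F^{-1}(y))\le l\,d(y,F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).$$
The infimum of these constants is $\operatorname{reg}(F;\bar x|\bar y)$. It is *strongly* metrically regular there if, near $(\bar y,\bar x)$, the graph of $F^{-1}$ agrees with that of a Lipschitz function $s$ defined on a neighborhood of $\bar y$. In that case $\operatorname{reg}(F;\bar x|\bar y)$ equals the Lipschitz modulus $\operatorname{lip}(s;\bar y)$.

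Following Dontchev, Eberhard and Rockafellar [2], we measure monotonicity by
$$\operatorname{mon}(F;\bar x|\bar y)=\liminf\frac{\langle y-y',x-x'\rangle}{\|x-x'\|^2},$$
where $(x,y)$ and $(x',y')$ tend to $(\bar x,\bar y)$ in $\operatorname{gph}F$ with $x\ne x'$. This modulus is nonnegative for locally monotone mappings. The mapping is *hypomonotone* at $\bar x$ for $\bar y$ if the modulus is not $-\infty$. That holds for the sum of a locally Lipschitz function and a monotone mapping, hence for every variational inequality with locally Lipschitz data over a convex set.

Our subject is the *structured radius*
$$\operatorname{rad}(F;\bar x|\bar y)=\inf_{B\in\mathcal D}\{\|B\| \mid F+B\text{ is not metrically regular at }\bar x\text{ for }\bar y+B\bar x\}.\tag{1}$$
We often write just reg, mon and rad, and properties of $F+B$ always refer to the pair $(\bar x,\bar y+B\bar x)$. The Chebyshev polynomials are defined by $T_k(\cos\psi)=\cos k\psi$ and $U_k(\cos\psi)=\sin((k+1)\psi)/\sin\psi$. On the interval $[\cos(\pi/2N),\infty)$, for $N\ge2$, the polynomial $T_{2N}$ increases from $-1$ to $\infty$ and $U_{2N-2}$ increases from $1$ to $\infty$.

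**Theorem 1** (structured radius theorem). *Let $N\ge2$. Let $F:X\rightrightarrows X$ have locally closed graph at $(\bar x,\bar y)$ and be hypomonotone there, with $0<\operatorname{reg}<\infty$. Then there is a unique $t\ge\cos(\pi/2N)$ such that*
$$\operatorname{mon}\cdot\operatorname{reg}=-T_{2N}(t),\tag{2}$$
*and*
$$1\le\operatorname{rad}\cdot\operatorname{reg}\le\max\{U_{2N-2}(t),\,T_{2N}(t)\}.\tag{3}$$
*These bounds remain valid if only symmetric $B$ are admitted in (1). When $F$ is strongly metrically regular, they hold equally for the loss of strong metric regularity.*

*Moreover, for every such decomposition and every $t\ge\cos(\pi/2N)$ there is a strongly metrically regular $F$ satisfying (2) with $\operatorname{rad}\cdot\operatorname{reg}=U_{2N-2}(t)$. If $X$ is infinite-dimensional and $T_{2N}(t)\ge1$, there is also one with $\operatorname{rad}\cdot\operatorname{reg}=T_{2N}(t)$.*

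The upper bound is therefore always sharp in infinite dimensions. In finite dimensions it is sharp whenever the first term gives the maximum, in particular for $\operatorname{mon}\cdot\operatorname{reg}\ge-(2N-1)$. We do not decide whether the second term can be omitted in finite dimensions.

**Corollary 2** (monotone mappings). *If in Theorem 1 the mapping $F$ is locally monotone, then*
$$\frac1{\operatorname{reg}}\le\operatorname{rad}\le\frac{\cot(\pi/4N)}{\operatorname{reg}},\tag{4}$$
*and the constant is the best possible for each decomposition.*

Indeed, $\operatorname{mon}\ge0$ means $t\le\cos(\pi/4N)$, and $U_{2N-2}$ equals $\cot(\pi/4N)$ at that point. The extremal mapping constructed below for this $t$ is Lipschitz continuous and monotone on all of $X$.

Section 2 converts the problem into one about a single linear operator. Section 3 proves Theorem 1, and Section 4 treats games and sparsity patterns.

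The case $N=1$, left out above, is the known radius theorem $\operatorname{rad}=1/\operatorname{reg}$ for unstructured perturbations in finite dimensions. It extends the Eckart–Young formula and is due to Dontchev, Lewis and Rockafellar [3]; see also [4, Section 6A]. Two limitations of that theorem are singled out in [2]: it does not cover structured perturbations, and it is confined to finite dimensions. Ioffe [8] showed that the equality can fail in Hilbert space. Gfrerer and Kruger [6] recovered it in Asplund spaces by allowing arbitrary Lipschitz perturbations. Structured distances to ill-posedness of conic linear systems were characterized by Peña [11] and Lewis [10].

Without a further hypothesis, the regularity modulus gives no upper bound for a structured radius. Take unit vectors $e_1\in X_1$ and $e_2\in X_2$, and let $F=s^{-1}$ with $s(y)=\langle y,e_2\rangle e_1$. Then $\operatorname{reg}=1$, but $I+Bs$ is invertible for every $B\in\mathcal D$, so $\operatorname{rad}=\infty$. Theorem 1 shows that the monotonicity modulus supplies the missing information, and it addresses both limitations at once for block-diagonal structure. It does not cover perturbations of the constraint functions in a Karush–Kuhn–Tucker system.

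When $\operatorname{mon}\cdot\operatorname{reg}=1$, the bounds in (3) coincide and $\operatorname{rad}=1/\operatorname{reg}$ for every decomposition. The identity $\operatorname{mon}\cdot\operatorname{reg}=1$ is asserted in [2, Proposition 3] for all locally maximal, strongly monotone mappings, but only the inequality $\le$ holds in general. For $F(x_1,x_2)=(x_1-x_2,x_1+x_2)$ the product is $1/\sqrt2$. We do not use that identity.

For linear mappings in finite dimensions, $1/\operatorname{rad}$ is the structured singular value of $F^{-1}$ in the sense of Doyle [5], taken with real full blocks. For scalar blocks it is Rump's sign-real spectral radius [13]. The closest predecessor of (4) that we know is a theorem of Davies and Simon [1, Theorem 6.3]: an invertible complex $d\times d$ matrix $M$ with $M+M^*$ positive semidefinite satisfies
$$d(0,\operatorname{spec}M)\,\|M^{-1}\|\le\cot(\pi/4d).$$
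Further sharp resolvent estimates are in [14]. We take our extremal matrix from [1]. In those results the perturbations are complex multiples of the identity, and the constant grows with the degree of the minimal polynomial. In Theorem 1 the perturbations are real, the mappings are nonlinear, and only the blocks are counted.

## 2 Stability of regularity and a linear model

We rely on the following form of the theorems of Lyusternik–Graves and Robinson [4, Theorems 5E.1 and 5F.1].

**Theorem 3** (stability of regularity). *Let $F$ have locally closed graph at $(\bar x,\bar y)$ and be metrically regular there, and let $f:X\to X$ satisfy $\operatorname{lip}(f;\bar x)<1/\operatorname{reg}(F;\bar x|\bar y)$. Then $F+f$ is metrically regular at $\bar x$ for $\bar y+f(\bar x)$, and*
$$\frac1{\operatorname{reg}(F+f;\bar x|\bar y+f(\bar x))}\ge\frac1{\operatorname{reg}(F;\bar x|\bar y)}-\operatorname{lip}(f;\bar x).$$
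*If $F$ is strongly metrically regular, so is $F+f$.*

**Proposition 4.** *Let $F$ have locally closed graph at $(\bar x,\bar y)$.*

(a) *If $F$ is metrically regular and $\operatorname{mon}>0$, then $F$ is strongly metrically regular and $\operatorname{reg}\le1/\operatorname{mon}$.*

(b) *Let $F+B$ be metrically regular for all $B$ in a convex set of bounded linear operators. If it is strongly metrically regular for one such $B$, then it is so for all of them.*

**Proof.** (a) Let $0<\sigma<\operatorname{mon}$. Points of $\operatorname{gph}F$ near $(\bar x,\bar y)$ satisfy $\sigma\|x-x'\|\le\|y-y'\|$. Metric regularity ensures that $F^{-1}(y)$ meets any given neighborhood of $\bar x$ when $y$ is near $\bar y$. Hence $F^{-1}$ has a single-valued localization with Lipschitz constant $1/\sigma$.

(b) By Theorem 3, the positive function $B\mapsto1/\operatorname{reg}(F+B)$ is lower semicontinuous on the set. On a segment it therefore has a lower bound $\delta>0$. Traverse the segment in steps shorter than $\delta$, applying the last assertion of Theorem 3 at each step. $\square$

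The next proposition combines differentiation with an ultrapower, a technique from the nonlinear geometry of Banach spaces [7]. Its proof explains why infinite-dimensional blocks count twice. Subscripts on vectors denote block components.

**Proposition 5** (linear model). *Suppose that $F+B$ is strongly metrically regular for every symmetric $B\in\mathcal D$ with $\|B\|\le1$, and that $\sigma=\operatorname{mon}(F;\bar x|\bar y)$ lies in $(-1,1)$. Then there are a real Hilbert space $H=H_1\oplus\cdots\oplus H_N$ with nonzero blocks and a bounded linear operator $S$ on $H$ such that:*

(a) *$\|S\|=\operatorname{reg}(F;\bar x|\bar y)$, and $\langle Sv,v\rangle\ge\sigma\|Sv\|^2$ for all $v$;*

(b) *$I-\sigma S$ is invertible;*

(c) *for every $v\ne0$ there is an index $j$ with $\|v_j\|>\|(Sv)_j\|$.*

**Proof.** Assume $\bar x=\bar y=0$, and let $s$ be the Lipschitz localization of $F^{-1}$ on an open ball $V$ about $0$.

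*Derivatives.* Choose a sequence of pairs of points realizing $\operatorname{lip}(s;0)$. There is a separable closed subspace $E=E_1\oplus\cdots\oplus E_n$, with $E_i\subset X_i$, that contains these points and satisfies $s(E\cap V)\subset E$. It is obtained by adjoining images under $s$ and under the block projections countably many times and taking closed spans. We arrange that $E_i=X_i$ if $X_i$ is finite-dimensional, and that $E_i$ is infinite-dimensional otherwise.

A Lipschitz mapping from an open subset of a separable Hilbert space into a Hilbert space has a bounded linear Gâteaux derivative outside a Borel set that is null for every nondegenerate Gaussian measure [12]. Apply this to $s$ on $E\cap V$. By Fubini's theorem, every segment in $E\cap V$ has arbitrarily close translates on which the derivative exists almost everywhere. Integration along these shows that the Lipschitz constant of $s$ on an open ball of $E\cap V$ is the supremum of the norms of its derivatives there. Thus there are derivatives $S_k:E\to E$, taken at points tending to $0$, with $\|S_k\|\to\operatorname{lip}(s;0)$. For each $\sigma'<\sigma$ and all large $k$,
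$$\langle S_kv,v\rangle\ge\sigma'\|S_kv\|^2\quad\text{for all }v\in E.\tag{5}$$

Let $B\in\mathcal D$ be symmetric with $\|B\|\le1$. The points $(s(y),y+Bs(y))$ lie in $\operatorname{gph}(F+B)$, so for some $l$ and all $y,y'$ near $0$,
$$\|s(y)-s(y')\|\le l\,\|y-y'+B(s(y)-s(y'))\|.$$
It follows that, for all large $k$,
$$\|v\|\le(1+l)\|v+BS_kv\|\quad\text{for all }v\in E.\tag{6}$$

*The operator $S$.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $H$ be the Hilbert space of bounded sequences $(v^k)$ in $E$ with inner product $\lim_{\mathcal U}\langle v^k,w^k\rangle$, modulo the sequences of norm zero. Each sequence is the orthogonal sum of its weak limit along $\mathcal U$ and a sequence with weak limit zero. So each $E_i$ contributes a block of constant sequences. It also contributes a block of weakly null sequences, which is nonzero exactly when $E_i$ is infinite-dimensional. This gives $N$ nonzero blocks.

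Define $S(v^k)=(S_kv^k)$. Then (a) follows from (5) and the choice of $S_k$. By (6) with $B=-\lambda I$, the operator $I-\lambda S$ is bounded below for each $\lambda\in[-1,1]$. The set of $\lambda$ for which it is invertible is therefore open and closed in $[-1,1]$. It contains $0$, which proves (b).

*Property (c).* Suppose that (c) fails for $v=(v^k)\ne0$, and put $u^k=S_kv^k$. Let $\hat u,\hat v$ be the weak limits along $\mathcal U$. Since $E$ is separable, there is a subsequence along which $u^k\rightharpoonup\hat u$, $v^k\rightharpoonup\hat v$, $\|v^k\|\to\|v\|$, and, for $i=1,\dots,n$,
$$\|\hat v_i\|\le\|\hat u_i\|,\qquad \lim\|v_i^k-\hat v_i\|\le\lim\|u_i^k-\hat u_i\|.\tag{7}$$
Pass inductively to a further subsequence. At each step, subtract from $u_i^k-\hat u_i$ and $v_i^k-\hat v_i$ their projections on the finite-dimensional span of $\hat u_i,\hat v_i$ and the vectors obtained at earlier steps. Call the results $p_i^k$ and $q_i^k$. By weak convergence the subtracted terms can be made to tend to zero. By (7), shortening $q_i^k$ by an amount tending to zero ensures $\|q_i^k\|\le\|p_i^k\|$.

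The subspaces $\operatorname{span}\{\hat u_i,\hat v_i\}$ and $\operatorname{span}\{p_i^k,q_i^k\}$ are mutually orthogonal, and each lies in a block of $X$. On each of them, a multiple of a symmetric orthogonal operator, of norm at most $1$, maps the first vector to the negative of the second. Let $B$ be the sum of these operators, extended by zero. It is symmetric, belongs to $\mathcal D$, and has norm at most $1$. But $v^k+Bu^k\to0$ along the subsequence, contrary to (6). $\square$

## 3 Proof of Theorem 1

For $\gamma>0$ and $\sigma\le\gamma$ put $R(\sigma,\gamma)=\gamma\,U_{2N-2}(t)$, where $t\ge\cos(\pi/2N)$ solves $T_{2N}(t)=-\sigma/\gamma$. The function $R$ is continuous and positively homogeneous, and $R(\sigma,\gamma)\ge\gamma$. Explicitly,
$$R(\sigma,\gamma)=\begin{cases}\sigma+\gamma\sin\varphi\,\cot(\varphi/2N)&\text{if }\sigma=-\gamma\cos\varphi,\ 0<\varphi<\pi,\\ \sigma+\gamma\sinh\varphi\,\coth(\varphi/2N)&\text{if }\sigma=-\gamma\cosh\varphi,\ \varphi>0.\end{cases}\tag{8}$$

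In the next two results $N\ge2$, and $\sigma,\gamma$ satisfy
$$-1<\sigma<\gamma<1,\qquad\gamma>0,\qquad\gamma\ne-\sigma.\tag{9}$$
We consider three properties of a bounded linear operator $A$ on a real Hilbert space with $N$ nonzero blocks:

- (A1) $\langle Ay,y\rangle\ge0$ for all $y$;
- (A2) for every $y\ne0$ there is an index $j$ with $\|y_j+\sigma(Ay)_j\|>\|(Ay)_j\|$;
- (A3) $\|y+\sigma Ay\|<\gamma\|Ay\|$ for some $y$.

We begin with one-dimensional blocks, where determinants are available. The sector argument in the second case below is of the kind used by Kellogg [9] for eigenvalues of P-matrices.

**Theorem 6** (scalar blocks). *If a real $N\times N$ matrix $A$ satisfies (A1)–(A3), the blocks being the coordinate axes, then $R(\sigma,\gamma)\ge1$.*

**Proof.** Put $a=1-\sigma>0$ and $b=1+\sigma>0$. Let $D$ be diagonal with entries in $[-b,a]$. If $y=DAy$, then $|y_j+\sigma(Ay)_j|\le|(Ay)_j|$ for all $j$, so $y=0$ by (A2). Hence $\det(I-DA)$ does not vanish on this cube of matrices. It is positive there, since the cube contains $0$. The determinant is affine in each entry of $D$, so interpolation from the vertices gives
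$$\det(I-zA)=\sum_{k=0}^Nc_k(a-z)^k(b+z)^{N-k}\quad(z\in\mathbb C),\qquad\text{with all }c_k>0.\tag{10}$$
The vector $y$ in (A3) satisfies
$$\|y\|^2+(\sigma^2-\gamma^2)\|Ay\|^2<-2\sigma\langle Ay,y\rangle.\tag{11}$$

*Case 1: $\sigma=-\gamma\cosh\varphi$ with $\varphi>0$.* Put $h=\gamma\sinh\varphi$, so that $0<h<a$. Then (11) reads
$$\|y\|^2+h^2\|Ay\|^2<2h\coth\varphi\,\langle Ay,y\rangle,$$
which gives $\|y-hAy\|<e^{-\varphi}\|y+hAy\|$. By (A1) the matrix $(I-hA)(I+hA)^{-1}$ has norm at most $1$, and we have just seen that one of its singular values is less than $e^{-\varphi}$. Together with (10) this yields
$$e^{\varphi}<\frac{|\det(I+hA)|}{\det(I-hA)}\le\Big(\frac{a+h}{a-h}\Big)^N.$$
Thus $a<h\coth(\varphi/2N)$, and $R(\sigma,\gamma)>1$ by (8).

*Case 2: $\sigma=-\gamma\cos\varphi$ with $0<\varphi<\pi$.* Put $h=\gamma\sin\varphi$. Replacing $A$ by $A+\varepsilon I$ for small $\varepsilon>0$ preserves (11) and the positivity of the coefficients in (10). We may therefore assume that $Q=A+A^{\mathsf T}$ is positive definite. Suppose, contrary to the claim, that
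$$a>h\cot(\varphi/2N).\tag{12}$$

For $0<\xi\le h$ let $\alpha=\arctan(\xi/a)$ and $\beta=\arctan(\xi/b)$. By (12), $2N\alpha<\varphi$. We also have $N(\alpha+\beta)<\pi$. For $\sigma\ge0$ this follows from $\beta\le\alpha$. For $\sigma<0$ we have $\varphi<\pi/2$ and $\tan\varphi\ge2N\tan(\varphi/2N)$, so (12) gives $a>2N|\sigma|\ge4|\sigma|$. Then $b=a-2|\sigma|>a/2$, whence $\beta\le2\alpha$ and $N(\alpha+\beta)<3\pi/4$.

With $z=-i\xi$, all terms in (10) lie in the sector $-N\beta\le\arg\le N\alpha$, whose opening is less than $\pi$. So $\det(I+i\xi A)$ is nonzero. Its principal argument $\omega(\xi)$ is continuous on $(0,h]$, tends to $0$ with $\xi$, and satisfies
$$2\omega(h)<\varphi.\tag{13}$$

On the other hand,
$$(I+i\xi A)^{\mathsf T}(I+i\xi A)=\xi\,Q^{1/2}(Y_\xi+iI)Q^{1/2},\qquad Y_\xi=\xi^{-1}Q^{-1/2}(I-\xi^2A^{\mathsf T}A)Q^{-1/2}.$$
Write the eigenvalues of the real symmetric matrix $Y_\xi$ as $\cot\varphi_j(\xi)$ with $0<\varphi_j(\xi)<\pi$. Taking determinants shows that $\sum_j\varphi_j(\xi)$ and $2\omega(\xi)$ agree modulo $2\pi$. Both are continuous and tend to $0$ with $\xi$, so they are equal.

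Now (11) says that
$$\|y\|^2-h^2\|Ay\|^2<h\cot\varphi\,\langle Qy,y\rangle.$$
Hence $Y_h$ has an eigenvalue less than $\cot\varphi$, and $2\omega(h)=\sum_j\varphi_j(h)>\varphi$. This contradicts (13). $\square$

For larger blocks one cannot simply compress $A$ to the span of the components $y_j$ of the vector in (A3). The vectors $y_j$ and $(Ay)_j$ need not be parallel, and (A3) may be lost. The key observation is that (A1) and (A2) are both governed by a single complex bilinear form on each block. The isometries of that form can make the two vectors parallel, and doing so preserves (A3).

**Proposition 7** (reduction to scalar blocks). *If an operator $A$ on $H=H_1\oplus\cdots\oplus H_N$ satisfies (A1)–(A3), then so does some real $N\times N$ matrix, with the same $\sigma$ and $\gamma$.*

**Proof.** Let $[\cdot,\cdot]$ be the complex *bilinear* extension of the inner product to $H+iH$, and put $\tau=\sqrt{1-\sigma^2}$. For $z=y+i\tau x$ with $x,y\in H$ we have
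$$\operatorname{Im}[z,z]=2\tau\langle x,y\rangle,\qquad q(z):=\operatorname{Re}[z,z]+\frac\sigma\tau\operatorname{Im}[z,z]=\|y+\sigma x\|^2-\|x\|^2.$$
In terms of the real subspace $G=\{y+i\tau Ay\mid y\in H\}$, property (A1) says that $\operatorname{Im}[z,z]\ge0$ on $G$. Property (A2) says that every nonzero $z\in G$ has a component with $q(z_j)>0$. Property (A3) says that some $w\in G$ satisfies
$$q(w)+\frac{1-\gamma^2}{\tau^2}\|\operatorname{Im}w\|^2<0.\tag{14}$$

None of the quadratic forms $z\mapsto[z_j,z_j]$ vanishes identically on $G$. Indeed, for nonzero $y\in H_j$ the index in (A2) must be $j$, because $|\sigma|<1$. The zero sets of these forms are therefore closed and nowhere dense in $G$. Since (14) is an open condition, we can choose $w$ with $[w_j,w_j]\ne0$ for all $j$.

Pick a unit vector $e_j\in H_j$ and a square root $\zeta_j$ of $[w_j,w_j]$ different from $[w_j,e_j]$. Put $d_j=w_j-\zeta_je_j$. Then
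$$[d_j,d_j]=2[w_j,d_j]=2\zeta_j(\zeta_j-[w_j,e_j])\ne0.$$
The complex linear operator $O$ defined by
$$(Oz)_j=z_j-2\frac{[z_j,d_j]}{[d_j,d_j]}\,d_j$$
preserves each form $[z_j,z_j]$, differs from $I$ by an operator of finite rank, and satisfies $(Ow)_j=\zeta_je_j$.

The operator $y\mapsto\operatorname{Re}O(y+i\tau Ay)$ on $H$ also differs from $I$ by an operator of finite rank. It is injective: if $z\in G$ and $Oz$ is purely imaginary, then $q(z_j)=q((Oz)_j)\le0$ for all $j$, so $z=0$. By the Fredholm alternative it is invertible. Consequently
$$O(G)=\{y+i\tau A'y\mid y\in H\}$$
for a bounded linear operator $A'$, and $A'$ satisfies (A1) and (A2). Furthermore,
$$2(\operatorname{Im}\zeta_j)^2=|[w_j,w_j]|-\operatorname{Re}[w_j,w_j]\le\|w_j\|^2-\operatorname{Re}[w_j,w_j]=2\|\operatorname{Im}w_j\|^2.$$
As $\gamma<1$, the vector $Ow$ satisfies (14) too.

Let $P$ be the orthogonal projection onto $E=\operatorname{span}\{e_1,\dots,e_N\}$, and consider $PA'$ on $E$. It clearly satisfies (A1). It satisfies (A3) because the real and imaginary parts of $Ow$ both lie in $E$. Finally, for $y\in E$ the quantity
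$$\|y_j+\sigma x_j\|^2-\|x_j\|^2=\|y_j\|^2+2\sigma\langle x_j,y_j\rangle-\tau^2\|x_j\|^2$$
does not decrease when $x$ is replaced by $Px$. So (A2) holds as well. $\square$

The extremal mappings in infinite dimensions will be built from the following lemma.

**Lemma 8.** *Let $(f^k)$ be a bounded sequence of mutually orthogonal vectors in $X$, and let*
$$\phi(x)=\sup_{k\ge1}\max\{0,\langle x,f^k\rangle-1/k\}.\tag{15}$$
*For every invertible bounded linear operator $M$ and every $e\in X$, the function $x\mapsto Mx+\phi(x)e$ is strongly metrically regular at $0$ for $0$.*

**Proof.** After composing with $M^{-1}$ we may assume $M=I$. Discarding finitely many terms in (15) does not change $\phi$ near $0$, so we may also assume $|\langle e,f^k\rangle|\le1/2$ for all remaining $k$. The equation $x+\phi(x)e=y$ is equivalent to $x=y-\theta e$ with $\theta=\phi(y-\theta e)$. The right side of the last equation is a contraction in $\theta$ with constant $1/2$ and is Lipschitz in $y$. It therefore has a unique fixed point, which is a Lipschitz function of $y$. $\square$

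**Completion of the proof of Theorem 1.** Write $\sigma=\operatorname{mon}$ and $\gamma=1/\operatorname{reg}$. By Proposition 4(a), $\sigma\le\gamma$, so (2) determines $t$. The lower bound in (3) follows from Theorem 3. If $F$ is strongly metrically regular, Proposition 4(b) shows that the radii of the two regularity properties coincide, with or without symmetry of $B$.

*The upper bound.* It suffices to prove it for symmetric perturbations. If it failed, there would be a number $r>\max\{R(\sigma,\gamma),-\sigma\}$ such that $F+B$ is metrically regular for all symmetric $B\in\mathcal D$ with $\|B\|\le r$. Dividing $F$ by $r$, we may assume $r=1$. Then
$$-1<\sigma\le\gamma\le R(\sigma,\gamma)<1.$$
The mapping $F+I$ has monotonicity modulus $\sigma+1>0$. By Proposition 4, all the mappings $F+B$ just described are strongly metrically regular.

Let $S$ be the operator of Proposition 5, and put $A=S(I-\sigma S)^{-1}$. For $y=v-\sigma Sv$ we have $Ay=Sv$ and $y+\sigma Ay=v$. Hence $A$ satisfies (A1) and (A2). Choose $\gamma'>\gamma$ with $\gamma'\ne-\sigma$ and $R(\sigma,\gamma')<1$. Then $\sigma,\gamma'$ satisfy (9), and (A3) holds with $\gamma'$ because $\|S\|=1/\gamma$. Proposition 7 and Theorem 6 give $R(\sigma,\gamma')\ge1$, a contradiction. This proves (3).

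*The extremal matrix.* For $t=\cos(\pi/2N)$ the value $U_{2N-2}(t)=1$ is attained by $F=I$. Let $t>\cos(\pi/2N)$, and now define
$$\gamma=1/U_{2N-2}(t),\qquad\sigma=-\gamma T_{2N}(t),\qquad a=1-\sigma=\gamma\,t\,U_{2N-1}(t)>0.$$
Let $V_p$ be the $p\times p$ matrix with entries $1$ on the diagonal, $2$ above it and $0$ below it, and put $K_p=\sigma I+aV_p$. Since $\langle V_px,x\rangle=(\sum_jx_j)^2$, each $K_p-\sigma I$ is monotone, and $K_N$ has monotonicity modulus exactly $\sigma$. We claim that
$$\|K_N^{-1}\|=1/\gamma.\tag{16}$$

Write $x_j=(-1)^j(w_{j-1}+w_j)$ with $w_N=0$, so that $(V_Nx)_j=(-1)^j(w_{j-1}-w_j)$. Put $c=2t^2-1$. From $\gamma^2-\sigma^2=a^2(1-t^2)/t^2$ we obtain
$$\frac{t^2}{a^2}\big(\|K_Nx\|^2-\gamma^2\|x\|^2\big)=\frac{2\sigma t^2}{a}w_0^2+\sum_{j=1}^N\big(c\,w_{j-1}^2+c\,w_j^2-2w_{j-1}w_j\big).$$
The matrix of this form in $w_0,\dots,w_{N-1}$ annihilates the vector $w_j=U_{N-1-j}(c)$. In the rows $j\ge1$ this is the Chebyshev recurrence. In row $0$, for $t=\cos\psi<1$, it is the identity
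$$(\cos2\psi-\sin2\psi\cot2N\psi)\sin2N\psi=\sin(2N-2)\psi,$$
and it extends to the other $t$ because all quantities are rational in $t$. The vector is positive, since $c>\cos(\pi/N)$. A symmetric matrix with nonpositive off-diagonal entries and a positive null vector is positive semidefinite, by the Perron–Frobenius theorem. This proves (16). For $p\le N$ the matrix $K_p^{-1}$ is a corner of $K_N^{-1}$, so also $\|K_p^{-1}\|\le1/\gamma$.

*Attainment of $U_{2N-2}(t)$.* Number the blocks so that the $m$ infinite-dimensional ones come last. Choose unit vectors $e_i\in X_i$ and, in each infinite-dimensional $X_i$, an orthonormal sequence $(f_i^k)_k$ orthogonal to $e_i$. Let $K$ act as $K_n$ on the span of $e_1,\dots,e_n$, as $K_m$ on the span of $f^k_{n-m+1},\dots,f^k_n$ for each $k$, and as the identity on the remaining orthogonal complement. Put $e=\sum_ie_i$ and $f^k=\sum_if_i^k$, with $f^k=0$ if $m=0$. With $\phi$ from (15), define
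$$F(x)=Kx+2a\,\phi(x)e,\qquad\bar x=\bar y=0.$$

The operator $K$ is block upper triangular with identities on the diagonal. So $K+B$ is invertible for $B\in\mathcal D$ with $\|B\|<1$, and $F+B$ is then strongly metrically regular by Lemma 8. The last component of $F-I$ takes values in a proper subspace of $X_n$, so $F-I$ is not metrically regular. Thus $\operatorname{rad}=1$.

Let $L_k=K+2a\langle\cdot,f^k\rangle e$. This operator is an orthogonal sum of $K_N$, copies of $K_m$, and an identity. If $\phi(x)>\phi(x')$, the supremum defining $\phi(x)$ is attained at some $k$, and $0<\phi(x)-\phi(x')\le\langle x-x',f^k\rangle$. Hence for any $x,x'$ there are $k$ and $\theta\in[0,1]$ with
$$F(x)-F(x')=\big((1-\theta)K+\theta L_k\big)(x-x').$$
It follows that $F-\sigma I$ is monotone. Since $\langle K^{-1}e,f^k\rangle=0$, the operator on the right has inverse $(1-\theta)K^{-1}+\theta L_k^{-1}$, whose norm is at most $1/\gamma$. Thus $\operatorname{mon}\ge\sigma$ and $\operatorname{reg}\le1/\gamma$.

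Both are equalities. If $m=0$, then $F=L_k$. If $m>0$, then $F$ is affine with derivative $L_k$ near the point $2f^k/(km)$, and these points tend to $0$. So (2) holds and $\operatorname{rad}\cdot\operatorname{reg}=U_{2N-2}(t)$.

*Attainment of $T_{2N}(t)$.* Let $X$ be infinite-dimensional and $l=T_{2N}(t)\ge1$. Take an orthonormal sequence $g,e,f^1,f^2,\dots$. Let $W$ be the linear isometry with $Wg=-g$, $We=f^1$ and $Wf^k=f^{k+1}$ that is the identity on the orthogonal complement of these vectors. Define
$$s(y)=Wy+\sqrt{l^2-1}\,\phi(y)e,\qquad F=s^{-1},\qquad\bar x=\bar y=0.$$
The range of $W$ is orthogonal to $e$, so
$$\|s(y)-s(y')\|^2=\|y-y'\|^2+(l^2-1)(\phi(y)-\phi(y'))^2.$$
Since $\operatorname{lip}(\phi;0)=1$, this gives $\operatorname{reg}=l$. It also gives $\operatorname{mon}\ge-1$, and equality holds along $g$.

For $\|B\|<1$, Lemma 8 applies to $I+Bs$, so $(F+B)^{-1}=s\circ(I+Bs)^{-1}$ has a single-valued Lipschitz localization. The range of $F+I$ is that of $I+s$, which is orthogonal to $g$. Hence $\operatorname{rad}=1$, and $\operatorname{rad}\cdot\operatorname{reg}=-\operatorname{mon}\cdot\operatorname{reg}=T_{2N}(t)$. $\square$

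## 4 Applications

In this section $X$ is finite-dimensional and $n\ge2$.

Consider a game in which player $i$ chooses $x_i$ from a closed convex set $C_i\subset X_i$ so as to minimize a $\mathcal C^2$ cost $g_i(x_1,\dots,x_n)$. The first-order conditions for a Nash equilibrium are
$$0\in F(x):=\prod_{i=1}^n\big(\nabla_{x_i}g_i(x)+N_{C_i}(x_i)\big),\tag{17}$$
where $N_{C_i}$ is the normal cone mapping. Let $\bar x$ solve (17). We perturb the game by adding to each $g_i$ a $\mathcal C^2$ function $h_i$ of that player's own strategy, with $\nabla h_i(\bar x_i)=0$. The interactions between the players are then unchanged, and $\bar x$ remains a solution.

**Theorem 9** (radius theorem for games). *Let $F$ in (17) be strongly metrically regular at $\bar x$ for $0$, with modulus $l>0$. Let $r$ be the infimum of $\max_i\|\nabla^2h_i(\bar x_i)\|$ over the perturbations above that destroy this property. Then $rl$ obeys the bounds in (3), with $N=n$ and $t$ given by (2). If $F$ is locally monotone, then*
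$$\frac1l\le r\le\frac1l\cot\frac{\pi}{4n}.$$
*Equality holds on the right for the unconstrained game with scalar strategies and costs $g_i(x)=\tfrac12x_i^2+2x_i\sum_{j>i}x_j$.*

**Proof.** The mapping $F$ has closed graph and is hypomonotone. The perturbation adds to it the function $x\mapsto(\nabla h_i(x_i))_i$. Up to a function with Lipschitz modulus zero at $\bar x$, this is the block-diagonal operator with blocks $\nabla^2h_i(\bar x_i)$. Every symmetric $B\in\mathcal D$ arises in this way. By Theorem 3, $r$ is the radius of strong metric regularity under symmetric perturbations in $\mathcal D$, so Theorem 1 and Corollary 2 apply. For the game in the statement, $F=V_n$, which is the extremal mapping of Section 3 with $\sigma=0$. $\square$

Suppose, then, that a monotone game stays strongly metrically regular under all such private perturbations of size less than $r$. Its solution depends on tilts of the costs with Lipschitz modulus at most $4n/(\pi r)$. By Theorem 3, it also withstands every Lipschitz perturbation of (17) with modulus less than $r\tan(\pi/4n)$, including those that alter the interactions. Neither estimate depends on the dimensions of the strategy spaces, on the constraints, or on the strength of the coupling.

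Our second application concerns sparsity. Let $\Gamma$ be a graph on $\{1,\dots,n\}$ that is not complete. Define $\operatorname{rad}_\Gamma$ as in (1), but with the infimum taken over all $B$ whose block $B_{ij}$ vanishes whenever $i$ and $j$ are distinct and nonadjacent.

**Theorem 10** (radius theorem for sparse perturbations). *Let $\nu$ be the least number of cliques that partition the vertices of $\Gamma$, and let $F$ be as in Theorem 1. Then (3) holds for $\operatorname{rad}_\Gamma$, with $N$ replaced by $\nu$ in (2) and (3). If $\Gamma$ has $\nu$ pairwise nonadjacent vertices, as every perfect graph does, then the value $U_{2\nu-2}(t)$ is attained for every $t\ge\cos(\pi/2\nu)$. In that case the best constant for monotone mappings is $\cot(\pi/4\nu)$.*

**Proof.** The lower bound comes from Theorem 3. Merging the blocks within each clique gives a decomposition with $\nu\ge2$ blocks, all of whose block-diagonal operators are admissible. The upper bound therefore follows from Theorem 1.

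Choose unit vectors in $\nu$ pairwise nonadjacent blocks, and let $P$ be the orthogonal projection onto their span. Let $K_\nu$ be the extremal matrix of Section 3 for $N=\nu$, acting on that span; for $t=\cos(\pi/2\nu)$ it is the identity. Put $s=K_\nu^{-1}P$ and $F=s^{-1}$. Then $F$ has the same moduli as $K_\nu$. Moreover, $F+B$ is metrically regular exactly when $K_\nu+PBP$ is invertible on the span. For admissible $B$ the matrix of $PBP$ is diagonal. Since $K_\nu$ is triangular with unit diagonal, $\operatorname{rad}_\Gamma=1$. $\square$

For example, for perturbations by $n\times n$ band matrices with $B_{ij}=0$ when $|i-j|>p$, where $0\le p<n-1$, the best constant for monotone mappings is $\cot(\pi/4\nu)$ with $\nu=\lceil n/(p+1)\rceil$.
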